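# The Spectral Price of Corrupted Unlabeled Data in Prediction-Powered Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much corrupted unlabeled data can contribute to prediction-powered estimation of a multivariate mean. We observe $n$ clean labeled points and a larger unlabeled sample. An adversary who does not see the labeled points deletes a fraction $\rho\le1/4$ of the unlabeled sample and inserts a fraction $\epsilon\le1/4$. Only finite second moments are assumed. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance of the predictions. Once the unlabeled sample exceeds an explicit polynomial size, we determine the minimax squared error up to universal constants: insertions cost $(\lambda_1+\cdots+\lambda_{\epsilon n})/n$, and deletions cost $\min\{\rho\lambda_1,\sum_j\lambda_j/n\}$. Under insertions, the two samples together can therefore give polynomial convergence at fixed $\epsilon$ when neither alone gives consistency. When outliers replace clean points, no such gain is possible. The insertion rate is attained by a polynomial-time estimator that does not know the covariance. When $\epsilon\ge(\log n)/n$, validation on the labeled data attains the full rate without knowing $\epsilon$ or $\rho$.

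## 1 Introduction

Many studies have a small, carefully collected labeled sample and a much larger unlabeled one. Prediction-powered inference (PPI; Angelopoulos et al., 2023) averages a model's predictions over the unlabeled sample and corrects their bias with the labels. The variability of the predictions is then paid for with cheap data.

Cheap data are also easily corrupted. The Roica method (Anonymous, n.d.) responds by replacing the unlabeled average with a robust mean, and by choosing the contamination level $\epsilon$ through cross-validation. Its experiments use fixed $\epsilon$. Its efficiency theorem requires $\epsilon=o(1/n)$, and the cross-validation step is not analyzed. This leaves open what a corrupted unlabeled sample is worth at fixed $\epsilon$, and how it should be combined with the labels.

Let $\Sigma$ be the covariance of the predictions, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Ignoring the unlabeled data costs $\operatorname{tr}\Sigma/n$ in squared error, and a robust mean costs $\epsilon\lambda_1$. One might expect the smaller of these to be optimal. We show that this is true when outliers *replace* clean points, which is the formal model for Roica. It is false when outliers are *inserted* among them, as in the model of Huber (1964) that motivates the method. With enough unlabeled data, the optimal cost is then of order

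$$\frac{\lambda_1+\cdots+\lambda_{\epsilon n}}{n}.$$

In effect, inserted outliers force the labeled sample to estimate $\epsilon n$ directions by itself. The unlabeled sample handles the rest.

If the leading eigenvectors of $\Sigma$ were known, this division would be easy. With only second moments they cannot be estimated reliably, even from clean data. We find a substitute subspace by a concave program that downweights suspicious points but never removes them.

Our contributions, for corruption fractions at most $1/4$, are the following.

- We give a polynomial-time estimator with a dimension-free risk bound for every distribution with finite second moments (Theorem 1).
- We find the minimax rate for every spectrum when the unlabeled sample is polynomially large. Under replacement we find it whenever the unlabeled sample is at least as large as the labeled one (Theorem 2).
- We show that validation adapts to the corruption at the cost of about $\log_2 n$ further eigenvalues. Given a bound on the covariance of the response, we also obtain a finite-sample confidence ball (Theorem 3).

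## 2 Problem Formulation and Related Works

Let $(X_i,Y_i)$, $i\le n$, be i.i.d. with $Y\in\mathbb R^d$. Let $F=f(X)\in\mathbb R^d$ be the output of a fixed predictor. Write

$$\theta=\mathbb EY,\qquad \mu=\mathbb EF,\qquad \Sigma=\operatorname{Cov}(F),\qquad \Gamma=\operatorname{Cov}(Y-F).$$

We estimate $\theta$ under squared Euclidean loss. Labeled averages are denoted by $\bar Y$ and $\bar F$.

**Definition 1 ($(\epsilon,\rho)$-corruption).** Draw $N$ independent copies of $X$. An adversary knows the distribution and sees these points, but does not see the labeled data. It deletes at most $\rho N$ points. It then inserts arbitrary points, which may form at most a fraction $\epsilon$ of the resulting $m$ points. We observe these in random order, and denote their predictions by $z_1,\dots,z_m$.

The *insertion model* is the case $\rho=0$. In the *replacement model*, at most $\epsilon N$ points are overwritten. This is a special case of $\rho=\epsilon$.

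For a positive semidefinite matrix $A$ and real $s\ge0$, define the Ky Fan norm

$$\|A\|_{(s)}=\sum_{j\le\lfloor s\rfloor}\lambda_j(A)+(s-\lfloor s\rfloor)\lambda_{\lfloor s\rfloor+1}(A),$$

where $\lambda_j(A)=0$ for $j>d$. The ratio $\|A\|_{(s)}/s$ is nonincreasing, and $\|A\|_{(s)}\le\min\{s\lambda_1(A),\operatorname{tr}A\}$. For integer $k$, Ky Fan's principle gives

$$\|A\|_{(k)}=\max_{M\in\mathcal M_k}\operatorname{tr}(MA),\qquad \mathcal M_k=\{M:0\preceq M\preceq I,\ \operatorname{tr}M\le k\}.$$

Throughout, $c$ and $C$ are positive universal constants that may change between occurrences.

For a mean, the basic Roica estimator is

$$\bar Y-\bar F+\mathcal R(z_1,\dots,z_m),\tag{1}$$

where $\mathcal R$ is a robust mean. The best such rules have squared error of order $\operatorname{tr}\Sigma/N+\epsilon\lambda_1$ (Lugosi & Mendelson, 2021) and can be computed efficiently (Depersin & Lecué, 2022; Oliveira et al., 2026). That rate is the same under insertion and replacement. Table 1 shows what changes when the labeled data are fully used.

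*Table 1: Order of the worst-case error added to $\operatorname{tr}\Gamma/n+\operatorname{tr}\Sigma/N$.*

| Procedure | Added squared error |
|---|---|
| Supervised | $\operatorname{tr}\Sigma/n$ |
| Best rule of the form (1) | $\epsilon\lambda_1$ |
| Minimax under replacement | $\min\{\epsilon\lambda_1,\operatorname{tr}\Sigma/n\}$ |
| Minimax under insertion, $N$ large | $\Vert\Sigma\Vert_{(\epsilon n)}/n$ |

Combining trusted and untrusted samples is the semi-verified problem of Charikar et al. (2017). The closest work is Liu et al. (2023), which builds on Diakonikolas et al. (2021). It uses trusted data on a high-variance subspace and filtered untrusted data on the complement, and we borrow this form of estimator. Its analysis assumes $\Sigma\preceq\sigma^2I$, and its risk bound remains at least of order $\sigma^2$ however many trusted points there are.

Chaudhuri et al. (2025) study heterogeneous corruption rates for bounded and Gaussian data. Chen et al. (2025) obtain arbitrarily small error from few trusted points for identity-covariance Gaussians, with an untrusted sample that is superpolynomial in the inverse error. Ben-David et al. (2023) separate additive from subtractive corruption in distribution learning. These works do not give a spectrum-dependent rate for the combined samples.

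## 3 Methodology: Imputation Outside a Learned Subspace

Our imputation rule returns a mean estimate $\tilde\mu$ together with an orthogonal projection $\Pi$ onto the directions in which that estimate should not be used. Write $\Pi^\perp=I-\Pi$.

### 3.1 The imputation rule

The rule $\mathcal R(b,k,t)$ takes a center $b\in\mathbb R^d$, an integer $k\ge1$ and a budget $t\in(0,1/2]$. Fix an arbitrarily small numerical tolerance $\tau_0>0$, and put $y_i=z_i-b$. For $\tau>0$, consider the concave program

$$\max_{M\in\mathcal M_k}\ \frac1m\sum_{i=1}^m\log\Big(1+\frac{y_i^\top My_i}{\tau}\Big).\tag{2}$$

For a feasible $M$, define

$$u_i=\frac{\tau}{\tau+y_i^\top My_i},\qquad S=\frac1m\sum_iu_iy_iy_i^\top,\qquad \delta=\frac1m\sum_i(1-u_i).$$

The gradient of the objective is $S/\tau$, and $\operatorname{tr}(MS)=\tau\delta$. Hence the first-order optimality gap at $M$ is $\|S\|_{(k)}/\tau-\delta$. It vanishes at a maximizer. The rule has three steps.

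1. For $\tau=\tau_0,2\tau_0,4\tau_0,\dots$, find a feasible $M$ with gap at most $t$. Stop at the first $\tau$ for which $\delta\le t$.
2. Set $\tilde\mu=\sum_iu_iz_i/\sum_iu_i$.
3. Let $\Pi$ project onto the top $k-1$ eigenvectors of $S$, with $\Pi=I$ if $k>d$.

On termination,

$$\|S\|_{(k)}\le2t\tau.\tag{3}$$

Since $\delta\le\max_i\|y_i\|^2/\tau$, step 1 makes logarithmically many calls to (2). The gradient in (2) is Lipschitz with constant $\max_i\|y_i\|^4/\tau^2$. Standard convex programming therefore reaches the required gap in time polynomial in $m$, $d$ and $\log(2+\max_i\|y_i\|^2/(t\tau_0))$.

The weights have the Student-$t$ form of Kent & Tyler (1991). Optimization over $\mathcal M_k$ appears in list-decodable estimation (Cherapanamjeri et al., 2020; Diakonikolas et al., 2021). Our reason for combining them is that $1/u_i$ grows only quadratically in $y_i$. Second moments then control the $\chi^2$ divergence of the clean sample from the reweighted sample. A filter that sets clean weights to zero loses this control.

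### 3.2 The estimator

We first compute a rough center from the unlabeled data, in the spirit of Lai et al. (2016). Start with the coordinatewise median $b$. Repeat the following $\lceil\log_2d\rceil$ times: run $\mathcal R(b,90,1/2)$, take an orthonormal basis $(v_l)$ of the range of $\Pi$, and update

$$b\leftarrow\Pi^\perp\tilde\mu+\sum_l\operatorname{median}_i(v_l^\top z_i)\,v_l.\tag{4}$$

With the final center, run $\mathcal R(b,\lceil\epsilon n\rceil,2\epsilon)$ and return

$$\hat\theta_\epsilon=\bar Y-\Pi^\perp(\bar F-\tilde\mu).\tag{5}$$

This is the supervised estimator on the range of $\Pi$ and a robust PPI estimator on its complement.

The construction also applies to the one-step update for M-estimation. Compute an initial estimate $\hat\theta_0$ and a Hessian estimate $\hat H$ on a separate labeled split. Replace $Y$ by $\hat H^{-1}\nabla\ell_{\hat\theta_0}(X,Y)$, and replace $F$ by $\hat H^{-1}$ times any imputed gradient. Conditionally on that split, our upper bounds control the error in the estimated Newton step. We do not analyze the linearization remainder, which does not involve the unlabeled data.

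### 3.3 Selection of the contamination level

Suppose $n\ge4$. Take four disjoint labeled folds of size $n'=\lfloor n/4\rfloor$, with response means $\bar Y_1,\dots,\bar Y_4$. Let $J=\lceil\log_2n\rceil$. Using the first fold, form $J$ candidates: $\bar Y_1$, and $\hat\theta_{\epsilon'}$ for $\epsilon'=2^{-2},\dots,2^{-J}$. Let $\hat\theta_{\rm cv}$ be the candidate with the smallest squared loss on the second fold. This is a single-split version of Roica's selection rule. The last two folds are reserved for inference.

## 4 Theoretical Results

**Assumption 1 (Moments).** $\mathbb E\|Y\|^2$ and $\mathbb E\|F\|^2$ are finite.

**Assumption 2 (Corruption).** The unlabeled sample is $(\epsilon,\rho)$-corrupted, with $0<\epsilon\le1/4$, $0\le\rho\le1/4$ and $N\ge n$.

The estimators do not use $\Sigma$, $\Gamma$, $\rho$ or $N$. The dimension is unrestricted, and the inserted points may depend on the clean unlabeled points.

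Our bounds contain a remainder that vanishes as $N$ grows:

$$\eta(t)=\sqrt{t\lambda_1\operatorname{tr}\Sigma/N}.$$

The main technical result bounds the imputation error outside the learned subspace.

**Lemma 1 (Error outside the subspace).** *Let Assumptions 1 and 2 hold, and fix $k\ge1$ and $t\in[2\epsilon,1/2]$. There is a random variable $\Xi\ge0$, depending only on the clean unlabeled sample, such that for every center $b$ and every admissible corruption the output of $\mathcal R(b,k,t)$ satisfies*

$$\|\Pi^\perp(\tilde\mu-\mu)\|^2\le\frac{90t}{k}\|b-\mu\|^2+5\tau_0+\Xi,$$

*and*

$$\mathbb E\,\Xi\le C\Big\{\frac tk\|\Sigma\|_{(k)}+\rho\lambda_1+\frac{\operatorname{tr}\Sigma}{N}+\eta(t)\Big\}.$$

*If $\|F-\mu\|\le R$ almost surely, $\eta(t)$ may be replaced by $tR^2\log(2d)/N$.*

After $k-1$ directions are set aside, insertions are charged at the *average* of the top $k$ eigenvalues. Deletions are still charged at the largest one.

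**Theorem 1 (Risk bound).** *Under Assumptions 1 and 2,*

$$\big(\mathbb E\|\hat\theta_\epsilon-\theta\|^2\big)^{1/2}\le\Big(\frac{\operatorname{tr}\Gamma}{n}\Big)^{1/2}+C\Big\{\frac{\|\Sigma\|_{(\epsilon n)}}{n}+\rho\lambda_1+\frac{\operatorname{tr}\Sigma}{N}+\eta(\epsilon)+\tau_0\Big\}^{1/2}.$$

*If $\|F-\mu\|\le R$ almost surely, $\eta(\epsilon)$ may be replaced by $\epsilon R^2\log(2d)/N$.*

The first term, with its constant one, is the error of PPI with infinitely many clean unlabeled points. No first-order efficiency is lost when the expression in braces is $o(\operatorname{tr}\Gamma/n)$, which can happen at fixed $\epsilon$.

To state optimality, fix $\gamma\ge0$ and $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_d)\ne0$ with $\lambda_1\ge\cdots\ge\lambda_d\ge0$. Let $\mathcal P(\Lambda,\gamma)$ consist of all distributions and predictors with $\operatorname{tr}\Gamma\le\gamma$ and $\lambda_j(\Sigma)\le\lambda_j$ for every $j$. Let $\mathfrak M$ be the minimax mean squared error over this class and over all $(\epsilon,\rho)$-corruptions. Define

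$$r=\frac\gamma n+\frac{\operatorname{tr}\Lambda}{N}+\frac{\|\Lambda\|_{(\epsilon n)}}{n}+\min\Big\{\rho\lambda_1,\frac{\operatorname{tr}\Lambda}{n}\Big\}.$$

**Theorem 2 (Minimax rate).** *Let $\epsilon,\rho,N$ be as in Assumption 2.*

*(a) We have $cr\le\mathfrak M\le C\big(r+\sqrt{\epsilon\lambda_1\operatorname{tr}\Lambda/N}\big)$. Moreover, $\mathfrak M\le Cr$ if $\epsilon n\le1$, if $\rho\ge\epsilon$, or if*

$$N\ge\frac{\epsilon n^2\lambda_1\operatorname{tr}\Lambda}{\|\Lambda\|_{(\epsilon n)}^2}.\tag{6}$$

*In particular, $N\ge n^2d$ always suffices.*

*(b) In the replacement model, for every $N\ge n$, the minimax risk is within universal constants of*

$$\frac\gamma n+\frac{\operatorname{tr}\Lambda}{N}+\min\Big\{\epsilon\lambda_1,\frac{\operatorname{tr}\Lambda}{n}\Big\}.$$

*(c) Every estimator of the form (1) has worst-case risk at least $c\epsilon\lambda_1$, even when $\rho=0$.*

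Under replacement, then, choosing between robust averaging and the supervised mean already gives the optimal order. Under insertion, no choice of robust mean in (1) can exploit the decay of the spectrum.

**Theorem 3 (Adaptation and inference).** *Let Assumptions 1 and 2 hold, with $n\ge4$.*

*(a) The estimator $\hat\theta_{\rm cv}$ satisfies*

$$\mathbb E\|\hat\theta_{\rm cv}-\theta\|^2\le C\Big\{\frac{\operatorname{tr}\Gamma}{n}+\frac{\operatorname{tr}\Sigma}{N}+\frac{\|\Sigma\|_{(\epsilon n+J)}}{n}+\min\Big(\rho\lambda_1,\frac{\operatorname{tr}\Sigma}{n}\Big)+\eta(\epsilon)+\tau_0\Big\}.$$

*(b) Suppose a Frobenius-norm bound $\|\operatorname{Cov}Y\|_{\rm F}\le\sigma$ is known. For $\alpha\in(0,1)$, put*

$$U=\langle\bar Y_3-\hat\theta_{\rm cv},\,\bar Y_4-\hat\theta_{\rm cv}\rangle,\qquad \hat r^2=\Big(2U+\frac{4\sigma}{\alpha n'}\Big)_+.$$

*The ball of radius $\hat r$ about $\hat\theta_{\rm cv}$ contains $\theta$ with probability at least $1-\alpha$, and*

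$$\mathbb E\hat r^2\le4\,\mathbb E\|\hat\theta_{\rm cv}-\theta\|^2+\frac{6\sigma}{\alpha n'}.$$

When $\epsilon\ge(\log n)/n$, we have $\|\Sigma\|_{(\epsilon n+J)}\le C\|\Sigma\|_{(\epsilon n)}$, so adaptation costs only a constant factor. Part (b) uses the loss-estimation device of Robins & van der Vaart (2006).

## 5 Examples

### 5.1 Polynomially decaying spectrum

Fix $\epsilon\in(0,1/4]$ and $a\in(0,1)$. Take $\lambda_j=j^{-a}$, $d=\lceil n^{1/(1-a)}\rceil$, $\gamma\le n^{1-a}$ and $N\ge n^{1+2a}$. Then $\operatorname{tr}\Lambda\asymp n$ and $\|\Lambda\|_{(\epsilon n)}\asymp n^{1-a}$, with constants depending on $a$ and $\epsilon$.

The supervised mean and every estimator of the form (1) have worst-case risk bounded away from zero. Under replacement, so does every estimator. Under insertion, the minimax risk is of order $n^{-a}$, and $\hat\theta_{\rm cv}$ with $\tau_0\le1/n$ attains it without knowing $a$ or $\epsilon$.

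### 5.2 Frequencies of many classes

Let $Y$ be a one-hot label and let $F$ be a vector of predicted probabilities. Then $\|F-\mu\|\le\sqrt2$, and Jensen's inequality gives $\Sigma\preceq\operatorname{diag}(\mu)$. Under insertion, the expression in braces in Theorem 1 is at most a constant times

$$\frac{\text{sum of the }\lceil\epsilon n\rceil\text{ largest entries of }\mu}{n}+\frac{1+\epsilon\log(2d)}{N}+\tau_0.$$

If these classes carry a vanishing share of the predicted mass and $N\gg n\log(2d)$, a fixed fraction of inserted outliers contributes only $o(1/n)$, apart from the tolerance.

## 6 Concluding Remarks

Insertion and replacement give the same rate for robust mean estimation under second moments. A clean labeled sample separates them. With enough unlabeled data, insertions cost only the top $\epsilon n$ eigenvalues divided by $n$, while replacement permits no improvement on the better of the two separate rates.

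Some cases remain unresolved. When $\epsilon n>1$, $\rho<\epsilon$ and (6) fails, our bounds can differ by $\eta(\epsilon)$, and we do not know whether this term is necessary. Corruption fractions above $1/4$, and adversaries who see the labeled data, are outside our results.

## References

Angelopoulos, A. N., Bates, S., Fannjiang, C., Jordan, M. I., and Zrnic, T. Prediction-powered inference. *Science*, 382:669–674, 2023.

Anonymous. Robust prediction-powered inference under data corruption. Manuscript under double-blind review, n.d.

Ben-David, S., Bie, A., Kamath, G., and Lechner, T. Distribution learnability and robustness. *NeurIPS*, 2023. arXiv:2406.17814.

Charikar, M., Steinhardt, J., and Valiant, G. Learning from untrusted data. *STOC*, 2017.

Chaudhuri, S., Li, J., and Courtade, T. A. Robust estimation under heterogeneous corruption rates. arXiv:2508.15051, 2025.

Chen, Z., Compton, S., Kane, D., and Li, J. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.

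Cherapanamjeri, Y., Mohanty, S., and Yau, M. List decodable mean estimation in nearly linear time. *FOCS*, 2020.

Depersin, J. and Lecué, G. Robust sub-Gaussian estimation of a mean vector in nearly linear time. *Annals of Statistics*, 50, 2022.

Diakonikolas, I., Kane, D. M., Kongsgaard, D., Li, J., and Tian, K. List-decodable mean estimation in nearly-PCA time. *NeurIPS*, 2021. arXiv:2011.09973.

Huber, P. J. Robust estimation of a location parameter. *Annals of Mathematical Statistics*, 35, 1964.

Kent, J. T. and Tyler, D. E. Redescending M-estimates of multivariate location and scatter. *Annals of Statistics*, 19, 1991.

Lai, K. A., Rao, A. B., and Vempala, S. Agnostic estimation of mean and covariance. *FOCS*, 2016.

Ledoux, M. and Talagrand, M. *Probability in Banach Spaces*. Springer, 1991.

Liu, W., Huang, T., Zhang, P., Ke, Z., Min, M., and Zhao, P. High dimensional distributed gradient descent with arbitrary number of Byzantine attackers. arXiv:2307.13352, 2023 (revised version).

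Lugosi, G. and Mendelson, S. Robust multivariate mean estimation: the optimality of trimmed mean. *Annals of Statistics*, 49, 2021.

Oliveira, R. I., Rico, Z. F., and Thompson, P. The optimization landscape of robust high-dimensional mean estimation: stability, moment adaptation, and mirror descent reweighting. arXiv:2611.14966, 2026.

Robins, J. and van der Vaart, A. Adaptive nonparametric confidence sets. *Annals of Statistics*, 34, 2006.

Tropp, J. A. An introduction to matrix concentration inequalities. *Foundations and Trends in Machine Learning*, 8, 2015.

## A Proof of Lemma 1

Let $x_1,\dots,x_N$ be the clean unlabeled predictions minus $\mu$, including those that are later deleted. For $T\in(0,\infty]$, define

$$\Omega_T=\sup_{M\in\mathcal M_k}\frac1N\sum_{i=1}^N\min\{x_i^\top Mx_i,\,T\},$$

with the convention $\Omega_\infty/\infty=0$. We write $\|Z\|_{L^2}=(\mathbb E\|Z\|^2)^{1/2}$.

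### A.1 A deterministic bound

**Lemma 2.** *Suppose $\Omega_T/T\le t/8$. For every $b$ and every admissible corruption, there is a set $G\subseteq\{1,\dots,N\}$ with $N-|G|\le(\rho+\Omega_T/T)N$ such that*

$$\|\Pi^\perp(\tilde\mu-\mu)\|^2\le\frac{9t}{k}\big(15\Omega_T+10\|b-\mu\|^2+\tau_0\big)+8\Big\|\frac1N\sum_{i\in G}x_i\Big\|^2.$$

*Proof.* For $M\in\mathcal M_k$, let $G(M)$ be the set of surviving clean points with $x_i^\top Mx_i\le T$. We regard it both as a set of clean indices and as a set of observed indices. At most $N\Omega_T/T$ clean points exceed the threshold, which gives the stated bound on its size.

Since $m\ge3N/4$, the number of observed points outside $G(M)$ is at most

$$\epsilon m+N\Omega_T/T\le\frac{tm}2+\frac{4m}{3}\cdot\frac t8=\frac{2tm}{3}.\tag{7}$$

For a clean point, $y_i=x_i+\mu-b$. Therefore

$$\frac1m\sum_{i\in G(M)}y_i^\top My_i\le A:=3\Omega_T+2\|b-\mu\|^2.\tag{8}$$

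We first bound the final scale. At any trial scale $\tau'$ we have $1-u_i\le\min\{1,y_i^\top My_i/\tau'\}$. Hence (7) and (8) give $\delta\le2t/3+A/\tau'$. The final scale $\tau$ either equals $\tau_0$ or follows a failed trial at $\tau/2$. In the latter case $t<2t/3+2A/\tau$. In both cases,

$$t\tau\le\tau_0+6A.\tag{9}$$

Now take the final $M$ and set $G=G(M)$. For $i\in G$ we have $(1-u_i)^2/u_i\le(1-u_i)/u_i=y_i^\top My_i/\tau$. For $i\notin G$ we have $u_i^2/u_i\le1$. Thus

$$\frac1m\sum_{i=1}^m\frac{(\mathbf 1_{i\in G}-u_i)^2}{u_i}\le\frac{2t}3+\frac A\tau.\tag{10}$$

If $\Pi=I$, there is nothing more to prove. Otherwise let $v$ be a unit vector with $\Pi v=0$, and put $a_i=v^\top(z_i-\tilde\mu)$. Then $\sum_iu_ia_i=0$. A weighted mean minimizes weighted squared distance, so (3) gives

$$\frac1m\sum_iu_ia_i^2\le v^\top Sv\le\lambda_k(S)\le\frac{2t\tau}{k}.$$

By Cauchy–Schwarz, (10) and (9),

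$$\Big(\frac1m\sum_{i\in G}a_i\Big)^2=\Big(\frac1m\sum_i(\mathbf 1_{i\in G}-u_i)a_i\Big)^2\le\frac{2t\tau}{k}\Big(\frac{2t}3+\frac A\tau\Big)\le\frac{2t}{k}(5A+\tau_0).$$

By (7), $|G|\ge2m/3\ge N/2$. Let $\bar z_G$ be the mean over $G$. Taking the supremum over $v$ gives

$$\|\Pi^\perp(\bar z_G-\tilde\mu)\|^2\le\frac{9t}{2k}(5A+\tau_0).$$

Also $\|\bar z_G-\mu\|\le2\|N^{-1}\sum_{i\in G}x_i\|$. The inequality $\|w+w'\|^2\le2\|w\|^2+2\|w'\|^2$ completes the proof. ∎

### A.2 A dimension-free empirical process bound

For $L>0$, let $\psi_L(s)=|s|\min\{|s|,L\}$ and

$$W_{k,L}=\sup_{M\in\mathcal M_k}\frac1N\sum_{i=1}^N\psi_L(\|M^{1/2}x_i\|).$$

**Lemma 3.** $\ \|W_{k,L}\|_{L^2}\le\|\Sigma\|_{(k)}+21L\sqrt{k\operatorname{tr}\Sigma/N}$.

The proof combines truncation and contraction, as in Lugosi & Mendelson (2021), with a Gaussian randomization related to that of Depersin & Lecué (2022).

*Proof.* Let $\varsigma_i$ be independent random signs. We use the following form of the contraction principle (Ledoux & Talagrand, 1991, Theorem 4.12). If $\varphi$ is $K$-Lipschitz with $\varphi(0)=0$, and $H\subset\mathbb R^N$ is bounded, then

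$$\Big\|\sup_{h\in H}\Big|\sum_i\varsigma_i\varphi(h_i)\Big|\Big\|_{L^2}\le2K\Big\|\sup_{h\in H}\Big|\sum_i\varsigma_ih_i\Big|\Big\|_{L^2}.$$

For each $M$, we have $\mathbb E\psi_L(\|M^{1/2}x_1\|)\le\operatorname{tr}(M\Sigma)\le\|\Sigma\|_{(k)}$. The function $\psi_L$ is $2L$-Lipschitz. Symmetrization and contraction therefore give

$$\|W_{k,L}\|_{L^2}\le\|\Sigma\|_{(k)}+\frac{8L}{N}\Big\|\sup_M\Big|\sum_i\varsigma_i\|M^{1/2}x_i\|\Big|\Big\|_{L^2}.$$

For $g\sim\mathcal N(0,I)$, we have $\|M^{1/2}x\|=\sqrt{\pi/2}\,\mathbb E_g|\langle M^{1/2}g,x\rangle|$ and $\mathbb E_g\|M^{1/2}g\|\le\sqrt k$. Hence

$$\sup_M\Big|\sum_i\varsigma_i\|M^{1/2}x_i\|\Big|\le\sqrt{\frac{\pi k}2}\,\sup_{\|v\|\le1}\Big|\sum_i\varsigma_i|v^\top x_i|\Big|.$$

A second contraction bounds the $L^2$ norm of the last supremum by $2\|\sum_i\varsigma_ix_i\|_{L^2}=2\sqrt{N\operatorname{tr}\Sigma}$. Finally, $16\sqrt{\pi/2}<21$. ∎

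### A.3 Completion of the proof

If $\Sigma=0$, apply Lemma 2 with $T=\infty$ and take $\Xi=0$. Assume from now on that $\lambda_1>0$.

**Choice of threshold.** Put

$$L^2=\frac{k\lambda_1}{t},\qquad W=W_{k,L},\qquad \beta=\max\Big\{1,\frac{8W}{tL^2}\Big\},\qquad T=\beta^2L^2,\qquad D=\frac{tW}{k}.$$

Since $\min\{s^2,T\}\le\beta\psi_L(s)$, we have $\Omega_T\le\beta W$. It follows that

$$\frac{\Omega_T}{T}\le\frac{W}{\beta L^2}\le\min\Big\{\frac t8,\frac D{\lambda_1}\Big\},\qquad \frac tk\Omega_T\le D+\frac{8D^2}{t\lambda_1}.\tag{11}$$

In particular, Lemma 2 applies to every realization of the clean sample. By Lemma 3,

$$\|D\|_{L^2}\le D_0:=\frac tk\|\Sigma\|_{(k)}+21\eta(t).$$

Using $\|\Sigma\|_{(k)}\le k\lambda_1$ and $\eta(t)^2/(t\lambda_1)=\operatorname{tr}\Sigma/N$ in (11), we obtain

$$\frac tk\mathbb E\Omega_T\le C\Big(D_0+\frac{\operatorname{tr}\Sigma}{N}\Big).\tag{12}$$

**The mean over $G$.** For every $\ell>0$ and real $s$, we have $|s|\le\ell+\psi_\ell(s)/\ell$. Apply this to $s=v^\top x_i$ for $i\notin G$, noting that $vv^\top\in\mathcal M_1$ for unit $v$. With $\bar x=N^{-1}\sum_{i\le N}x_i$, this gives

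$$\Big\|\frac1N\sum_{i\in G}x_i\Big\|\le Z:=\|\bar x\|+\ell\Big(\rho+\frac D{\lambda_1}\Big)+\frac{W_{1,\ell}}{\ell}.$$

Choose $\ell=\lambda_1/\sqrt{\rho\lambda_1+D_0}$. Lemma 3 yields

$$\|Z\|_{L^2}\le2\sqrt{\rho\lambda_1+D_0}+22\sqrt{\operatorname{tr}\Sigma/N}.\tag{13}$$

Set $\Xi=135(t/k)\Omega_T+8Z^2$, which depends only on the clean sample. Lemma 2, (12) and (13) prove the first claim.

**Bounded predictions.** Take $T=\infty$, so that $\Omega_T=\|\hat\Sigma\|_{(k)}$ with $\hat\Sigma=N^{-1}\sum_ix_ix_i^\top$. The argument for (13) now applies with $D=0$ and $D_0=t\|\Sigma\|_{(k)}/k$.

For independent positive semidefinite $d\times d$ matrices $A_i$ with $\lambda_1(A_i)\le K$, the matrix Chernoff inequality (Tropp, 2015, Theorem 5.1.1) states that

$$\mathbb E\lambda_1\Big(\sum_iA_i\Big)\le(e-1)\lambda_1\Big(\sum_i\mathbb EA_i\Big)+K\log d.$$

Put $\zeta=R^2\log(2d)/N$ and $Q=\Sigma+\zeta I$. Apply the inequality to $A_i=Q^{-1/2}x_ix_i^\top Q^{-1/2}/N$, with $K=1/\log(2d)$. It gives $\mathbb E\lambda_1(Q^{-1/2}\hat\Sigma Q^{-1/2})\le e$. Therefore $\mathbb E\|\hat\Sigma\|_{(k)}\le e(\|\Sigma\|_{(k)}+k\zeta)$. Using this in place of (12) proves the second claim. ∎

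## B Proof of Theorem 1

**The center.** Let $B=\sup_{\|v\|=1}N^{-1}\sum_i|v^\top x_i|$. If $\Sigma=0$, then $B=0$. Otherwise $B\le\ell+W_{1,\ell}/\ell$ with $\ell=\sqrt{\lambda_1}$. In either case, Lemma 3 gives

$$\mathbb EB^2\le C(\lambda_1+\operatorname{tr}\Sigma/N).$$

For any unit $v$, the number of observed points with $|v^\top(z_i-\mu)|>6B$ is at most

$$\epsilon m+N/6\le m/4+2m/9<m/2.$$

So every median of the $v^\top z_i$ lies within $6B$ of $v^\top\mu$, simultaneously for all $v$.

Let $e_j$ be the squared error of the center after $j$ updates. Then $e_0\le36dB^2$. Lemma 1 holds simultaneously for all centers, so with $k=90$ and $t=1/2$ it applies to every update (4):

$$e_{j+1}\le\tfrac12e_j+5\tau_0+\Xi+89\cdot36B^2.$$

Here $\mathbb E\Xi\le C(\lambda_1+\operatorname{tr}\Sigma/N)$. After $\lceil\log_2d\rceil$ updates, the contribution of $e_0$ is at most $36B^2$. Thus

$$\mathbb E\|b-\mu\|^2\le C(\lambda_1+\operatorname{tr}\Sigma/N+\tau_0).\tag{14}$$

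**The final step.** Let $k=\lceil\epsilon n\rceil$ and $t=2\epsilon$. Since $\|\Sigma\|_{(s)}/s$ is nonincreasing,

$$\frac tk\lambda_1\le\frac tk\|\Sigma\|_{(k)}\le\frac{2\|\Sigma\|_{(\epsilon n)}}{n}.$$

Lemma 1 and (14) now bound $\mathbb E\|\Pi^\perp(\tilde\mu-\mu)\|^2$ by $C$ times the expression in braces in Theorem 1, in both the general and the bounded case. By (5),

$$\hat\theta_\epsilon-\theta=\{\bar Y-\bar F-(\theta-\mu)\}+\Pi(\bar F-\mu)+\Pi^\perp(\tilde\mu-\mu).$$

The first term has second moment $\operatorname{tr}\Gamma/n$. The projection $\Pi$ is independent of the labeled data and has rank at most $k-1<\epsilon n$. Hence the second term has second moment $\mathbb E\operatorname{tr}(\Pi\Sigma)/n\le\|\Sigma\|_{(\epsilon n)}/n$. Minkowski's inequality completes the proof. ∎

## C Proof of Theorem 2

### C.1 Upper bounds

If $\rho\lambda_1>\operatorname{tr}\Lambda/n$, use $\bar Y$. Its risk is at most $2(\gamma+\operatorname{tr}\Lambda)/n\le2r$. Otherwise use Theorem 1 and let $\tau_0\downarrow0$. This gives $\mathfrak M\le C(r+\eta)$, where $\eta=\sqrt{\epsilon\lambda_1\operatorname{tr}\Lambda/N}$.

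It remains to absorb $\eta$ in the second case. Condition (6) is equivalent to $\eta\le\|\Lambda\|_{(\epsilon n)}/n$. Also, $\eta\le\epsilon\lambda_1+\operatorname{tr}\Lambda/N$ always holds. If $\epsilon n\le1$, then $\epsilon\lambda_1=\|\Lambda\|_{(\epsilon n)}/n$. If $\rho\ge\epsilon$, then $\epsilon\lambda_1\le\rho\lambda_1\le r$. Finally, when $\epsilon n>1$, the right side of (6) is at most $n^2d$.

The upper bound in (b) follows by taking $\rho=\epsilon$, because $\|\Lambda\|_{(\epsilon n)}/n\le\min\{\epsilon\lambda_1,\operatorname{tr}\Lambda/n\}$.

### C.2 Lower bounds

It suffices to obtain each term of $r$ separately. In all constructions $X=F$ and $f$ is the identity.

**Terms without corruption.** Take $F=0$ and $Y\sim\mathcal N(\theta,\gamma I/d)$. The Gaussian location minimax risk is $\gamma/n$. Next take $Y=F\sim\mathcal N(\theta,\Lambda)$. The minimax risk is $\operatorname{tr}\Lambda/(n+N)\ge\operatorname{tr}\Lambda/(2N)$.

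In the remaining constructions $Y=F$, and $\omega$ is a vector of independent uniform signs. We bound the Bayes risk from below.

**Insertions.** Let $k=\lceil\epsilon n\rceil$ and $p=\epsilon/(4k)$. Each observation has type $j$ with probability $p$, for $1\le j\le\min\{k,d\}$, and type $0$ otherwise. Type $0$ takes the value $0$. Type $j$ takes the value $\omega_j\sqrt{\lambda_j/p}\,\mathbf e_j$, where $\mathbf e_j$ is the $j$th coordinate vector. Then $\Sigma\preceq\mathbb EFF^\top\preceq\Lambda$ and $\theta_j=\omega_j\sqrt{p\lambda_j}$.

Let $E$ be the event that at most $\epsilon N$ clean unlabeled points have nonzero type. Markov's inequality gives $\mathbb P(E)\ge3/4$. On $E$, the adversary inserts the negative of each such point, and otherwise it does nothing. On $E$, the resulting multiset does not depend on $\omega$.

Independently, with probability at least $1-np\ge3/4$, no labeled point has type $j$. Conditionally on this event and on $E$, all observed data are independent of $\omega_j$. Every estimator therefore has Bayes risk at least

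$$\frac9{16}\sum_{j\le\min\{k,d\}}p\lambda_j=\frac9{64}\cdot\frac\epsilon k\|\Lambda\|_{(k)}\ge\frac9{128}\cdot\frac{\|\Lambda\|_{(\epsilon n)}}{n}.$$

The last inequality uses $k\le2\epsilon n$ when $\epsilon n\ge1$. When $\epsilon n<1$, it uses $\epsilon\lambda_1=\|\Lambda\|_{(\epsilon n)}/n$.

For (c), use the same construction with one nonzero type and $p=\epsilon/4$. Since $Y=F$, an estimator of the form (1) depends only on the unlabeled data. Its Bayes risk is at least $3p\lambda_1/4$.

**Deletions, first coordinate.** Assume $\rho>0$. Use one nonzero type, with $p=\min\{\rho,1/n\}/4$. The adversary deletes all points of that type whenever there are at most $\rho N$ of them. The preceding argument gives the lower bound

$$c\min\{\rho\lambda_1,\lambda_1/n\}.\tag{15}$$

**Deletions, remaining coordinates.** Let $\Lambda_-=\operatorname{diag}(0,\lambda_2,\dots,\lambda_d)$. If $\Lambda_-=0$, then (15) suffices. Otherwise put

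$$p=\frac\rho4,\qquad \kappa^2=\min\Big\{\frac1{8n},\frac{p\lambda_1}{2\operatorname{tr}\Lambda_-}\Big\},\qquad h=\kappa\Lambda_-^{1/2}\omega.$$

Let $F=0$ with probability $1-p$, and let $F\sim\mathcal N(h/p,\Lambda_-/(2p))$ otherwise. Then $\theta=h$ and

$$\Sigma\preceq\mathbb EFF^\top=hh^\top/p+\Lambda_-/2.$$

The rank-one term has norm at most $\lambda_1/2$, so $\lambda_1(\Sigma)\le\lambda_1$. For $j\ge2$, eigenvalue interlacing gives $\lambda_j(\Sigma)\le\lambda_{j-1}(\Lambda_-)/2=\lambda_j/2$. All these distributions thus belong to $\mathcal P(\Lambda,\gamma)$.

With probability at least $3/4$, at most $\rho N$ unlabeled points come from the Gaussian component. The adversary then deletes all of them. This event is independent of $\omega$ and of the labeled data. Conditionally on it, the unlabeled data carry no information about $\omega$.

For $j\ge2$ with $\lambda_j>0$, flipping $\omega_j$ changes the law of one labeled observation by Kullback–Leibler divergence

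$$p\cdot\frac{(2\kappa\sqrt{\lambda_j}/p)^2}{2\lambda_j/(2p)}=4\kappa^2.$$

The divergence for $n$ observations is at most $1/2$. By Pinsker's inequality, the total variation distance is also at most $1/2$. On the deletion event, any estimator therefore gets the sign of $h_j$ wrong with probability at least $1/4$. Its Bayes risk is at least

$$\tfrac3{16}\kappa^2\operatorname{tr}\Lambda_-\ge c\min\{\rho\lambda_1,\operatorname{tr}\Lambda_-/n\}.\tag{16}$$

Since $\operatorname{tr}\Lambda=\lambda_1+\operatorname{tr}\Lambda_-$, the larger of (15) and (16) is at least $c\min\{\rho\lambda_1,\operatorname{tr}\Lambda/n\}$. This proves (a).

For the lower bound in (b), set $\rho=\epsilon$ in the two deletion constructions, and overwrite the selected points with $0$ instead of deleting them. ∎

## D Proof of Theorem 3

**(a)** Let $P$ project onto the span of the differences between candidates. It has rank at most $J$ and is independent of $\xi=\bar Y_2-\theta$. Hence

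$$\mathbb E\|P\xi\|^2\le2(\operatorname{tr}\Gamma+\|\Sigma\|_{(J)})/n'.$$

The selected candidate is the one closest to $\bar Y_2$. For any candidate $\theta'$, it follows that

$$\|\hat\theta_{\rm cv}-\theta\|^2-\|\theta'-\theta\|^2\le2\langle\xi,\hat\theta_{\rm cv}-\theta'\rangle\le2\|P\xi\|\big(\|\hat\theta_{\rm cv}-\theta\|+\|\theta'-\theta\|\big).$$

Therefore $\|\hat\theta_{\rm cv}-\theta\|\le\|\theta'-\theta\|+2\|P\xi\|$.

If $\rho\lambda_1>\operatorname{tr}\Sigma/n$, take $\theta'=\bar Y_1$. Otherwise take $\theta'=\hat\theta_{\epsilon'}$, where $\epsilon'$ is the smallest grid value that is at least $\epsilon$. Then $\epsilon'\le\max\{2\epsilon,1/n\}$, so

$$\epsilon'n'\le\epsilon n+1,\qquad \eta(\epsilon')\le\sqrt2\,\eta(\epsilon)+\lambda_1/n+\operatorname{tr}\Sigma/N.$$

Theorem 1, applied with $\epsilon'$ and $n'\ge n/8$, gives the claim.

**(b)** Condition on $\hat\theta_{\rm cv}$. Put $w=\theta-\hat\theta_{\rm cv}$, $s=\sigma/n'$ and $\xi_j=\bar Y_j-\theta$. Then

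$$U-\|w\|^2=\langle w,\xi_3\rangle+\langle w,\xi_4\rangle+\langle\xi_3,\xi_4\rangle.$$

The three terms are centered and uncorrelated. Their total variance is at most $2s\|w\|^2+s^2$. By Chebyshev's inequality, with probability at least $1-\alpha$,

$$\|w\|^2-U\le\sqrt{2s\|w\|^2/\alpha}+s/\sqrt\alpha\le\tfrac12\|w\|^2+2s/\alpha.$$

On this event $\|w\|^2\le\hat r^2$, which proves coverage. The same variance bound shows that the conditional mean of $|U|$ is at most $2\|w\|^2+s$. Thus $\mathbb E\hat r^2\le4\mathbb E\|w\|^2+6s/\alpha$. ∎
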